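\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\BW}{B_{\mathrm{WW}}}

\begin{document}
\title{Likelihood--Ratio Bounds of Finite Order Miss the Threshold\\
in Delay Estimation of a Rectangular Pulse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the estimation of a uniformly distributed delay of a rectangular
pulse in white Gaussian noise, where the bandwidth grows like $e^{RT}$ with the
observation time $T$. Estimation breaks down when $R$ exceeds the capacity $C$.
We ask how closely this threshold can be located by lower bounds of the
Weiss--Weinstein type. The Weiss--Weinstein bound itself, with any number of test
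points, is shown to decay exponentially for every $R>0$. We then admit all
covariance bounds whose test function is a sum of terms, each depending on the
parameter and on the likelihood ratios among at most $k$ delays, one of which is
the true delay. For every fixed $k$, the best such bound detects the breakdown
only beyond a rate $R_k>C$. Our main result is that
$R_k/C-1=\exp\{-(\pi\sqrt2+o(1))k\}$ as $k\to\infty$.
\end{abstract}

\section{Introduction}

Lower bounds on the mean square error (MSE) are often used to predict the
signal--to--noise ratio (SNR) below which a non--linear estimation problem breaks
down. A standard tool for this purpose is the Weiss--Weinstein bound (WWB)
\cite{WW85}, \cite{WW88}. It is obtained by correlating the parameter with a
test function made of likelihood ratios, and it can be tightened by adding test
points.

The delay of a narrow rectangular pulse is a natural benchmark for such
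predictions. If the pulse width shrinks like $e^{-RT}$, the threshold becomes a
sharp phase transition at $R=C$, where $C$ is the capacity of the
infinite--bandwidth Gaussian channel \cite[Chap.\ 8]{WJ65}. Merhav
\cite{Merhav10} described this transition by means of the random energy model
and compared it with the WWB with one test point. He observed that this bound
keeps decaying exponentially for $R>C$, where the true error does not decay at
all. This leaves open whether more test points, or better test functions of the
same kind, would find the transition.

In this paper, we answer this question for the rectangular pulse with a uniform
prior. We first show that for all large $R$, the WWB, optimized over any number
of test points and exponents, is at most of the exponential order of
$e^{-CT/4}$. The constant $1/4$ is sharp as $R\to\infty$.

We then turn to a much larger family. A test function has {\it order $k$} if it
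is a sum of arbitrarily many terms, each of which is an arbitrary function of
the true delay and of the likelihood ratios between it and $k-1$ other delays.
Every WWB has order two. Let $R_k$ be the smallest rate beyond which the best
bound of order $k$ ceases to vanish as $T\to\infty$. We prove that
\begin{equation}\label{main}
R_k\ge C\left(1+e^{-\pi\sqrt2\,k}\right)\quad\mbox{for all }k\ge2,
\qquad\mbox{and}\qquad
\lim_{k\to\infty}\frac1k\ln\left(\frac{R_k}{C}-1\right)=-\pi\sqrt2 .
\end{equation}
Thus, for every fixed order, there is a range of rates where all bounds of that
order tend to zero, although no estimator is asymptotically better than the
prior mean. For order two, we show that $1.52\,C\le R_2\le2C$, so the best
prediction of the threshold SNR is too optimistic by between $1.82$ dB and
$3.02$ dB.

Many refinements of the WWB have been proposed. They use integral transforms over
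the test points \cite{TT10}, test points that depend on the parameter
\cite{AT23}, weighting functions \cite{CRE16}, or inner products under the
posterior \cite{BFOC19}. Functionals of several likelihood ratios at a time
appear, within data processing bounds, in \cite{Merhav11}. These works construct
particular bounds. We are not aware of earlier work that locates the threshold
of a whole family of this kind. Our subject is the reach of the method, and not
the error itself, for which sharp exponential bounds are available from channel
coding arguments \cite{Burnashev85}, \cite{Merhav12}.

The paper is organized as follows. Section \ref{bg} sets up the model and the
families of bounds. Section \ref{ww} treats the WWB. Section \ref{conv} derives
the lower bounds on $R_k$, and Section \ref{ach} constructs the test functions
that give the upper bounds. Section \ref{conc} concludes.

\section{Background}\label{bg}

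The model is that of \cite{Merhav10}. A rectangular pulse of width $\Delta$ and
energy $PT$ is delayed by $mT$ and observed during $[-T/2,T/2]$ in white Gaussian
noise of spectral density $N_0/2$. The parameter $m$ is uniform on $[-M,M]$, and
the pulse always lies within the observation interval. Let
\[
C=\frac{P}{N_0},\qquad \lambda=\sqrt{2CT},\qquad K=\frac{2MT}{\Delta},
\]
where $K\ge2$ is assumed to be an integer. Unless stated otherwise, limits are
taken as $T\to\infty$ with $C$ fixed and $T^{-1}\ln K\to R>0$, so that
$2\ln K/\lambda^2\to R/C$. The minimum MSE tends to zero for $R<C$, and to the
prior variance $M^2/3$ for $R>C$. (The latter fact is rederived in Section
\ref{ach}.)

We measure time in units of $\Delta$. The delay $\theta=mT/\Delta$ is then
uniform on $I=[-K/2,K/2]$, and the relevant observation is
\[
\dd Y(t)=\lambda u_\theta(t)\dd t+\dd W(t),\qquad
t\in J=\left[-\tfrac{K+1}{2},\tfrac{K+1}{2}\right],
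\]
where $W$ is a standard Wiener process and $u_\tau$ is the indicator of
$[\tau-\frac12,\tau+\frac12]$. Given $\theta$, the matched filter output
$X_\tau=\int u_\tau\dd Y$ is Gaussian with mean $\lambda[1-|\tau-\theta|]_+$ and
unit variance. The likelihood of $\tau$ is proportional to $\ell(X_\tau)$, where
$\ell(x)=e^{\lambda x-\lambda^2/2}$. The likelihood ratios are
\[
L_h=e^{\lambda(X_{\theta+h}-X_\theta)}\quad\mbox{if }\theta+h\in I,
\qquad L_h=0\quad\mbox{otherwise}.
\]
Throughout, $Z$ is a standard Gaussian variable, $\varphi$ is its density, and
$\bE_\theta$ denotes expectation given $\theta$.

A real, square--integrable function $\psi(\theta,Y)$ is called {\it admissible}
if $\bE\{\psi|Y\}=0$. It is then orthogonal to every estimator, and the
Cauchy--Schwarz inequality gives \cite{WW88}
\[
\bE(\hat m-m)^2\ge\frac{M^2}{3}\,B(\psi),\qquad
B(\psi)=\frac{(\bE\,\theta\psi)^2}{\bE\theta^2\cdot\bE\psi^2}.
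\]
The WWB with several test points is the maximum of $B(\psi)$ over the linear
combinations of finitely many of the admissible functions
\[
\psi_{h,s}=L_h^s-L_{-h}^{1-s},\qquad 0<s<1 .
\]
We denote by $\BW$ its supremum over all finite collections of pairs $(h,s)$.

We say that $\psi$ has {\it order $k$} if it is a finite sum of
square--integrable terms of the form
\[
\phi(\theta,L_{h_1},\ldots,L_{h_{k-1}}).
\]
Each term has its own measurable function $\phi$ and its own offsets $h_j$,
which may depend on $\theta$. All of these, as well as the number of terms, may
depend on $T$. Let $B_k$ be the supremum of $B(\psi)$ over all admissible $\psi$
of order $k$. Only the sum needs to be admissible, not the individual terms. The
supremum is unchanged if mean--square limits, such as integrals over test
points, are included. Clearly, $\BW\le B_2\le B_3\le\cdots\le1$. We define
\[
R_k=\inf\{R>0:\ \limsup_{T\to\infty}B_k>0\}.
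\]
Our estimates of $R_k$ do not depend on sub--exponential factors in $K$.

All our constructions use integer offsets. Write $\theta=-K/2+\nu+\vartheta$,
where the {\it slot} $\nu$ is uniform on $\{0,\ldots,K-1\}$ and $\vartheta$ is
uniform on $[0,1)$. Put
\[
x_j=X_{-K/2+j+\vartheta},\qquad a_j=\frac{j-(K-1)/2}{K},\qquad 0\le j\le K-1 .
\]
Given $(\nu,\vartheta)$, the $x_j$ are independent Gaussian variables of unit
variance, with mean $\lambda$ for $j=\nu$ and mean zero otherwise. Given
$(Y,\vartheta)$, the probability of $\nu=j$ is proportional to $\ell(x_j)$.
Hence, a function $\psi=\psi_\nu(x_0,\ldots,x_{K-1})$ is admissible if
\begin{equation}\label{adm}
\sum_j\ell(x_j)\,\psi_j(x_0,\ldots,x_{K-1})\equiv0 .
\end{equation}
We have $\sum_ja_j=0$, $|a_j|\le\frac12$ and $12\,\bE a_\nu^2=1-K^{-2}$. For such
functions, $\bE\,\theta\psi=K\,\bE\,a_\nu\psi$, and so,
\begin{equation}\label{slot}
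B(\psi)=\frac{12(\bE\,a_\nu\psi)^2}{\bE\psi^2}
\ge1-K^{-2}-12\,\bE(\psi-a_\nu)^2 .
\end{equation}

\section{A Ceiling on the Weiss--Weinstein Bound}\label{ww}

To bound $\BW$ from above, it is enough to find a random variable that is close
to $\theta$ and orthogonal to every $\psi_{h,s}$. Unlike an estimator, this
variable may depend on $\theta$. We take
\[
\xi=v(\theta)\,g(X_\theta),\qquad
v(\theta)=\theta\cdot\one\{|\theta|\le\tfrac K2-1\},\qquad
g(x)=\tanh\left[\tfrac\lambda2\left(x-\tfrac\lambda2\right)\right].
\]
The quantity $\bE_\theta\{g(X_\theta)L_h^s\}$ is the same for all $\theta$ with
$\theta+h\in I$. Therefore, $\bE\{\xi L_h^s\}$ is this quantity multiplied by
\[
\bar v(h)=\frac1K\int_{I\cap(I-h)}v(\theta)\dd\theta .
\]
The function $\bar v$ is odd. It vanishes for $|h|\le1$, since the domain of
integration then contains the support of the odd function $v$. For $|h|>1$, the
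variables $X_\theta$ and $X_{\theta+h}$ are conditionally independent, and
\[
\bE\{\xi L_h^s\}=\bar v(h)\,e^{-s(1-s)\lambda^2}G(1-s),\qquad
G(s)=\bE\,g(s\lambda+Z).
\]
Since $g$ is odd about $\lambda/2$, we have $G(s)+G(1-s)=0$. Thus,
$\bE\{\xi\psi_{h,s}\}=0$ for all $h$ and $s$, and it follows that
\begin{equation}\label{ceil}
\BW\le\frac{\bE(\theta-\xi)^2}{\bE\theta^2}\le\calM(\lambda)+\frac6K .
\end{equation}
Here the term $6/K$ accounts for the event $|\theta|>K/2-1$, and
\[
\calM(\lambda)=\bE[1-g(\lambda+Z)]^2
=e^{-\lambda^2/8}\int\frac{\varphi(y)\dd y}{\cosh(\lambda y/2)}\le e^{-CT/4}.
\]

We next show that this ceiling can be approached. Consider
\begin{equation}\label{wwpsi}
\psi=\sum_{j\ne\nu}\mathrm{sgn}(\nu-j)\,\phi(x_j-x_\nu),\qquad
\phi(t)=e^{\lambda t/2}\chi(t),\qquad\chi\mbox{ even}.
\end{equation}
For $\chi(t)=2\cosh[(s-\frac12)\lambda t]$, this is
$-\sum_{h=1}^{K-1}(\psi_{h,s}+\psi_{h,1-s})$. Abbreviating
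$\phi=\phi(x_j-x_\nu)$, we have $\bE\phi^2=\bE\chi^2(\lambda+\sqrt2Z)$. In this
norm, the above hyperbolic cosines span a dense set of even functions. Indeed,
an even function that is orthogonal to them is, by analytic continuation in $s$,
orthogonal to all cosines, and so it vanishes. Hence $\BW\ge B(\psi)$ for every
bounded even $\chi$.

Let $\bar\phi=\bE\{\phi|x_\nu\}$. Given $(\nu,x_\nu)$, the terms of
(\ref{wwpsi}) are independent, and their signs add up to $2Ka_\nu$. So
$\bE\psi^2\le4K^2\bE a_\nu^2\,\bE\bar\phi^2+K\bE\phi^2$, and the equality in
(\ref{slot}) gives
\begin{equation}\label{wwlow}
\BW\ge(1-K^{-2})\,\frac{(\bE\phi)^2}{\bE\bar\phi^2+4\,\bE\phi^2/K}.
\end{equation}
Let $\tilde\chi=\chi*\varphi$ and $y=x_\nu-\lambda/2$. Then
$\bar\phi=e^{-\lambda^2/8-\lambda y/2}\tilde\chi(y)$, so that
\[
\bE\phi=e^{-\lambda^2/4}\int\tilde\chi\varphi\dd y,\qquad
\bE\bar\phi^2=e^{-3\lambda^2/8}\int\cosh(\lambda y/2)\,\tilde\chi^2\varphi\dd y .
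\]
We now make three choices of $\chi$.

(i) Convolution with $\varphi$ multiplies $\cos\omega t$ by $e^{-\omega^2/2}$, so
$\tilde\chi$ can be any finite combination of cosines. Such combinations
approximate $1/\cosh(\lambda y/2)$ in $L^2$ with the weight
$\cosh(\lambda y/2)\varphi(y)$. For fixed $\lambda$, we conclude from
(\ref{wwlow}) that $\liminf_{K\to\infty}\BW\ge\calM(\lambda)$.

(ii) Let $\chi(t)=\one\{|t|\le1\}$. Both $\bE\phi$ and $\bE\phi^2$ are
$e^{-\lambda^2/4+O(\lambda)}$. Since $\tilde\chi(y)\le2e^{|y|}\varphi(y)$, we get
$\bE\bar\phi^2\le e^{-\lambda^2/3+O(\lambda)}$. Therefore,
$\BW\ge e^{-CT/3-o(T)}$ for $R\ge C/6$.

(iii) Fix $A>0$ and let $\tilde\chi(y)=\cos^N(y/\lambda)$ with
$N=2\lceil A\lambda^2\rceil$. Then $\int\tilde\chi\varphi$ has a positive limit.
For $|y|\le\lambda$, we have $\tilde\chi^2\le e^{-2Ay^2}$, and the range
$|y|>\lambda$ contributes $O(1)$ to the integral in $\bE\bar\phi^2$. This
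integral is therefore $O(e^{\lambda^2/(32A)})$. Also,
$|\chi|\le e^{N^2/(2\lambda^2)}$, so
$\bE\phi^2/K\le e^{-\lambda^2/2+o(\lambda^2)}$ when $R\ge(8A^2+1)C$. For such
rates, $\BW\ge\exp\{-(\frac14+\frac1{16A})CT-o(T)\}$.

Together with (\ref{ceil}), these estimates prove the following.

\begin{theorem}\label{t1}
In the model of Section \ref{bg}, $\BW\le\calM(\lambda)+6/K$ for all $\lambda>0$
and $K\ge2$, and $\BW\to\calM(\lambda)$ as $K\to\infty$ with $\lambda$ fixed. In
particular, for every $R>0$,
\[
\BW\le\exp\{-T\min(R,C/4)+o(T)\}.
\]
Conversely, $\BW\ge e^{-CT/3-o(T)}$ for $R\ge C/6$, and for every $\epsilon>0$,
$\BW\ge e^{-(C/4+\epsilon)T-o(T)}$ for all sufficiently large $R$.
\end{theorem}

\subsubsection*{Discussion}

The exponent quoted in \cite{Merhav10} for one test point and large $R$ is $C/2$.
Additional test points reduce it to $C/4$ in the limit of large $R$, and no
further. The ceiling $\calM(\lambda)$ is the minimum MSE of a single equiprobable
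$\pm1$ symbol sent with amplitude $\lambda/2$ in unit noise, and it does not grow
with the number of slots.

The proof of the ceiling used the fact that the WWB gives the same weight to all
values of $\theta$. One might hope that suitable weights would remove the
obstacle. We show next that there is a second obstacle, which weights cannot
remove.

\section{Bounds of Finite Order Miss the Threshold}\label{conv}

The underlying observation is that likelihood ratios do not change when a
constant is added to the received waveform. A term of order $k$ can thus judge
the height of a peak only against $k-1$ noisy references. We will attach to
$\psi$ a function $f$ of this height, show that $f$ is almost band--limited, and
then apply an uncertainty principle.

Fix $k\ge2$, and let $\psi$ be admissible, of order $k$, with $\bE\psi^2=1$. All
estimates in this section are uniform in $\psi$. For a function $g$ of at most
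exponential growth, define
\[
S_1(g)=\int_{\tau\in I:\,|\tau-\theta|<1}\frac\tau K\,g(X_\tau)\dd\tau,\qquad
S_2(g)=\int_{\tau\in I:\,|\tau-\theta|\ge1}\frac\tau K\,g(X_\tau)\dd\tau .
\]
The sum $S_1(g)+S_2(g)$ depends on $Y$ only, so admissibility gives
\begin{equation}\label{Lam}
\Lambda(g):=\bE\{\psi S_1(g)\}=-\bE\{\psi S_2(g)\}.
\end{equation}
Since $|\tau/K|\le\frac12$ and the conditional density of $X_\tau$ is less than
one, $\bE S_1^2(g)\le\int g^2\dd x$. Hence the signed measure that represents
$\Lambda$ has a density, $\Lambda(g)=\int fg\dd x$, and
\begin{equation}\label{fa}
\int f^2\dd x\le1 .
\end{equation}
The variables $X_\tau$ in $S_2$ are standard Gaussian, and they are independent
at distances of one or more. If $\bE g(Z)=0$, it follows that
$\bE S_2^2(g)\le\frac K2\bE g^2(Z)$. Since $|\Lambda(1)|\le1$, we obtain
$\Lambda^2(g)\le(1+\frac K2)\bE g^2(Z)$ for all real $g$, and so,
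\begin{equation}\label{fb}
\int\frac{f^2}{\varphi}\dd x\le K .
\end{equation}
Let
\[
F(x)=\int_x^{x+1}f(t)\dd t,\qquad b=\sqrt{2\ln K}.
\]
By (\ref{fa}), $|F|\le1$. By (\ref{fb}), $|F(x)|\le e^{-(x^2-b^2)/4}$ for
$x\ge b$. Therefore,
\begin{equation}\label{corner}
|F(b+t)|\le e^{-b[t]_+/2}\qquad\mbox{for all real }t .
\end{equation}

We claim that $B_k\to0$ provided that, for some fixed $0<\alpha<\alpha'<1$,
\begin{equation}\label{goal}
\lambda\cdot\sup_{\alpha\lambda\le x\le\alpha'\lambda}|F(x)|\to0
\qquad\mbox{uniformly in }\psi .
\end{equation}
To see this, let $g$ be the indicator of
$[\alpha\lambda,\ \alpha\lambda+\lfloor(\alpha'-\alpha)\lambda\rfloor]$. Then
$\Lambda(g)\to0$ by (\ref{goal}). For $|t|<1$, the ratio $X_{\theta+t}/\lambda$
tends in probability to $1-|t|$, and $\theta$ lies within distance one of an
endpoint of $I$ only with probability $2/K$. By bounded convergence,
$S_1(g)-2(\alpha'-\alpha)\theta/K\to0$ in mean square. Hence
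$\bE\{\psi\theta/K\}\to0$ uniformly in $\psi$, as claimed.

\subsubsection*{The Effect of the Order}

So far, the order of $\psi$ has played no role. For a bounded complex function
$w$ on $J$, let
\[
\calE(w)=\exp\left\{\int w\dd W-\frac12\int w^2\dd t\right\},\qquad
\mbox{so that}\quad\bE|\calE(w)|^2=\exp\left\{\int|w|^2\dd t\right\}.
\]
For real $w$, the Cameron--Martin formula says that $\bE_\theta\{\psi\calE(w)\}$
is the mean of $\psi$ when $w$ is added to the signal. This mean is unchanged if
a constant is added to $w$. In particular,
\[
\bE_\theta\{\psi\,[\calE(zu_\tau)-1]\}
=\bE_\theta\{\psi\,[\calE(zu_\tau-z/k)-\calE(-z/k)]\}
\]
for real $z$, and then for complex $z$, as both sides are entire. For
$|\tau-\theta|\ge1$, we have $\calE(zu_\tau)=e^{zX_\tau-z^2/2}$. Applying
(\ref{Lam}) to $g_z(x)=e^{zx-z^2/2}-1$, we get
\[
\Lambda(g_z)=-\bE\{\psi\,\Xi\},\qquad
\Xi=\int_{\tau\in I:\,|\tau-\theta|\ge1}\frac\tau K\,
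[\calE(zu_\tau-z/k)-\calE(-z/k)]\dd\tau .
\]

The norm of $\Xi$ is very large, but only a small part of $\Xi$ can correlate
with $\psi$. The projection argument that follows is the one used for functions
of low coordinate degree in computational statistics (see \cite{Kunisky24}).
Divide $J$ into cells of length $1/q$, where $q=1+\lfloor|z|^2\rfloor$. Each
pulse is covered by one of the $qK$ runs of $q+1$ consecutive cells. Given
$\theta$, fix a run that covers the true pulse, and consider the unions $D$ of
this run with $k-1$ arbitrary runs. There are at most $(qK)^{k-1}$ such sets.
Each term of $\psi$ is measurable with respect to the $\sigma$--field
$\mathcal F_D$ of the noise on one of them.

We use the Hoeffding--Efron--Stein decomposition \cite{ES81}. It writes a
square--integrable function of independent cells as an orthogonal sum of
components indexed by sets of cells, such that conditioning on $\mathcal F_D$
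retains exactly the components indexed by subsets of $D$. Every non--zero
component of $\psi$ is indexed by a subset of some $D$. Hence,
\begin{equation}\label{proj}
|\bE_\theta\{\psi\,\Xi\}|^2\le\bE_\theta\psi^2\cdot
\sum_D\bE_\theta\big|\bE_\theta\{\Xi|\mathcal F_D\}\big|^2 .
\end{equation}
Conditioning on $\mathcal F_D$ replaces $\calE(w)$ by $\calE(w\one_D)$. The
integrand of $\Xi$ then vanishes unless the pulse at $\tau$ meets $D$, which
happens for a set of $\tau$ of measure at most $3k$. The length of $D$ is at most
$k(1+1/q)$. Therefore,
\[
\int_D\frac{\dd t}{k^2}\le\int_D\left(u_\tau-\frac1k\right)^2\dd t
\le\frac{k(1+1/q)}{k^2}+1-\frac2k=1-\frac1k+\frac1{kq}.
\]
Each term of the sum in (\ref{proj}) is thus at most
$9k^2\exp\{(1-1/k)|z|^2+1/k\}$. We average over $\theta$, add $\Lambda(1)$, and
multiply by $|e^{z^2/2}|$. For $z=\eta+i\omega$, the result is
\begin{equation}\label{fc}
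\left|\int f(x)e^{zx}\dd x\right|\le c_k\,[(1+|z|^2)K]^{(k-1)/2}
\exp\left\{\left(1-\frac1{2k}\right)\eta^2-\frac{\omega^2}{2k}\right\},
\end{equation}
where $c_k$ depends only on $k$.

\subsubsection*{An Uncertainty Principle}

The exponent in (\ref{corner}) has a corner at $t=0$. We now show that an almost
band--limited function must stay far below such a corner. Put
\[
\Omega=\frac{kb}{\sqrt2},\qquad r=\frac12\,e^{-\pi\sqrt2\,k},
\]
and let $F_1$ be the part of $F$ with frequencies in $[-\Omega,\Omega]$. The
Fourier transform of $F$ is no larger in modulus than that of $f$, and
$K^{(k-1)/2}e^{-\Omega^2/(2k)}=e^{-b^2/4}$. By (\ref{fc}) with $\eta=0$,
\begin{equation}\label{high}
\sup_x|F(x)-F_1(x)|\le e^{-b^2/4+o(b^2)}.
\end{equation}
With (\ref{corner}), this yields, uniformly in real $t$,
\[
\ln|F_1(b+t)|\le o(b^2)-\frac b2\min\left\{[t]_+,\frac b2\right\}.
\]

The function $F_1$ is entire, and $|F_1(\zeta)|e^{-\Omega|\mathrm{Im}\,\zeta|}$ is
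bounded. Such a function satisfies the Poisson inequality
\cite[Chap.\ III]{Koosis88}: for $y=\mathrm{Im}\,\zeta\ne0$,
\[
\ln|F_1(b+\zeta)|\le\Omega|y|+\frac{|y|}{\pi}
\int\frac{\ln|F_1(b+t)|}{|t-\zeta|^2}\dd t .
\]
Take $|\zeta|=rb$. For $t\ge0$, we have $|t-\zeta|\le t+rb$, and
\[
\int_0^\infty\frac{\min\{t,b/2\}}{(t+rb)^2}\dd t=\ln\left(1+\frac1{2r}\right).
\]
On this circle, therefore,
\[
\ln|F_1(b+\zeta)|\le o(b^2)-\delta b|y|,\qquad
\delta=\frac1{2\pi}\ln\left(1+e^{\pi\sqrt2\,k}\right)-\frac k{\sqrt2}>0 .
\]
This comparison is the origin of the constant $\pi\sqrt2$.

The function $\ln|F_1|$ is subharmonic, and the average of $|y|$ on the circle is
$2rb/\pi$. For $|\zeta|\le r'b$ with $r'<r$, the Poisson kernel of the disc is at
least $(r-r')/(r+r')$. Hence,
\[
\ln|F_1(b+\zeta)|\le o(b^2)-\frac{r-r'}{r+r'}\cdot\frac{2\delta r}{\pi}\,b^2,
\qquad|\zeta|\le r'b .
\]
In view of (\ref{high}), $F$ is exponentially small on $[(1-r')b,b]$. Since
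$b/\lambda\to\sqrt{R/C}$, condition (\ref{goal}) holds whenever
\[
(1-r)\sqrt{R/C}<\alpha<\alpha'<\min\{1,\sqrt{R/C}\}.
\]
Such a choice is possible if $R<C/(1-r)^2$, and in particular, if $R\le C(1+2r)$.

\subsubsection*{Order Two}

For $k=2$, we can do much better by using real parts of $z$ in (\ref{fc}) too.
Inverting the Laplace transform along the line $\mathrm{Re}\,z=\eta$ extends $f$
to an entire function. At the point $x+iy$, the integrand is at most
$\sqrt K\exp\{-\eta x+\frac34\eta^2+\omega y-\frac14\omega^2\}$, up to a
polynomial factor. Choosing $\eta=2x/3$, we find that for $|x+iy|=O(b)$,
\begin{equation}\label{fock}
\ln|F(x+iy)|\le\frac12\ln K-\frac{x^2}{3}+y^2+O(b).
\end{equation}
Define $d>0$ by $d^2=\sqrt3\,\ln K/\ln(2+\sqrt3)$, and introduce the elliptic
coordinates $x+iy=d\cosh(\mu+it)$, $\mu\ge0$. The function
\[
\Phi=\frac{d^2}{2\sqrt3}\,(2\mu-\sinh2\mu\,\cos2t),
\]
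familiar from the asymptotics of Hermite functions, is harmonic off the segment
$[-d,d]$. On this segment it vanishes, while $\ln|F|\le0$. On the ellipse
$\cosh2\mu=2$, we have $2\mu=\ln(2+\sqrt3)$, $x^2=\frac32d^2\cos^2t$ and
$y^2=\frac12d^2\sin^2t$, so that
\[
\Phi=\frac12\ln K-\frac{d^2}{2}\cos2t=\frac12\ln K-\frac{x^2}{3}+y^2 .
\]
By (\ref{fock}) and the maximum principle, $\ln|F|\le\Phi+O(b)$ inside the
ellipse. On the real axis beyond $d$, $\Phi/d^2$ is a strictly negative,
continuous function of $x/d$. So $F$ is exponentially small when $x/d$ lies in a
compact subset of $(1,\sqrt{3/2})$. Condition (\ref{goal}) follows if
$\lim d/\lambda<1$, that is, if $\sqrt3\,R<2C\ln(2+\sqrt3)$.

We have now proved the following.

\begin{theorem}\label{t2}
In the model of Section \ref{bg}, for every fixed $k\ge2$,
\[
\lim_{T\to\infty}B_k=0\qquad\mbox{whenever}\quad
0<R\le C\left(1+e^{-\pi\sqrt2\,k}\right).
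\]
Moreover, $B_2\to0$ whenever
$0<R<\frac2{\sqrt3}\ln(2+\sqrt3)\,C\approx1.5207\,C$.
\end{theorem}

\section{Approaching the Threshold}\label{ach}

We now construct admissible functions that are close to $a_\nu$ in mean square.
By (\ref{slot}), the resulting bounds are close to the prior variance.

We begin with order two. Let $\chi(t)=\one\{t\le(1+\epsilon)\lambda\}$ with
$\epsilon>0$, let $\eta_j=e^{\lambda(x_j-x_\nu)}\chi(x_j-x_\nu)$, and take
\[
\psi=\frac1K\sum_{j\ne\nu}a_\nu\,\chi(x_\nu-x_j)-\frac1K\sum_{j\ne\nu}a_j\eta_j .
\]
After multiplication by $\ell(x_\nu)$, the combined summand is antisymmetric in
$(\nu,j)$, so (\ref{adm}) holds. The first sum differs from $a_\nu$ by $o(1)$ in
mean square. Given $(\nu,x_\nu)$, the $\eta_j$ are i.i.d., and
$\sum_{j\ne\nu}a_j=-a_\nu$. The second sum therefore has mean square at most
$\bE\eta_j^2/K\le e^{(1+\epsilon)\lambda^2}/K$, where we used $\bE\eta_j\le1$. As
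$\epsilon$ is arbitrary, $B_2\to1$ for all $R>2C$.

\subsubsection*{Symmetric Kernels}

For higher orders, we set aside $o(K)$ slots as {\it references}, and denote the
set of the other slots by $\mathcal A$. Let $\sigma(x,x')$ be a real symmetric
kernel, which may also depend on the outputs of the reference slots. The
function
\begin{equation}\label{kern}
\psi=\one\{\nu\in\mathcal A\}\cdot\frac1K\sum_{j\in\mathcal A}
(a_\nu-a_j)\,\ell(x_j)\,\sigma(x_\nu,x_j)
\end{equation}
satisfies (\ref{adm}), again by antisymmetry.

Let $\bE^*$ denote expectation when $x$ and $x'$ are Gaussian with mean $\lambda$
and unit variance, the references are standard Gaussian, and all are independent.
Put $\bar\sigma=\bE^*\{\sigma\,|\,x,\mbox{references}\}$. Given
$\nu\in\mathcal A$, $x_\nu$ and the references, the variables
$\ell(x_j)\sigma(x_\nu,x_j)$, $j\ne\nu$, are i.i.d.\ with mean $\bar\sigma$. The
conditional mean of $\psi$ is thus $(a_\nu+o(1))\bar\sigma$, and its conditional
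variance is on average at most $\bE^*\{\ell(x')\sigma^2\}/K$. By (\ref{slot}),
\begin{equation}\label{crit}
\bE^*\{\ell(x')\sigma^2\}=o(K)\quad\Longrightarrow\quad
\liminf B(\psi)\ge1-\limsup\bE^*(\bar\sigma-1)^2 .
\end{equation}

For example, take $\sigma=\one\{x,x'\le(1+\epsilon)\lambda\}$ with no references.
Then $B(\psi)\to1$ for $R>(1+2\epsilon)C$, which proves that the minimum MSE
tends to $M^2/3$ for all $R>C$. This kernel, however, uses absolute heights and
not only likelihood ratios. To obtain a finite order, we replace its sharp
cutoff by a window of small bandwidth, and measure the heights against the
references.

\subsubsection*{A Window of Small Bandwidth}

Products of dilated trigonometric factors are a classical source of rapidly
decaying band--limited functions \cite{Ingham34}. We need the sharp constant for
\[
P_n(s)=\prod_{j=1}^n\cos(s/j),
\]
whose frequencies are at most $1+\ln n$. Fix $1<\gamma<\gamma_1<\pi/2$. For any
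$A_0>0$, Fatou's lemma, applied to Riemann sums with non--positive terms, gives
\[
\limsup_{s\to\infty}\frac1s\sum_{j\le A_0s}\ln|\cos(s/j)|
\le\int_0^{A_0}\ln|\cos(1/t)|\dd t .
\]
As $A_0\to\infty$, the right--hand side tends to the classical integral
$\int_0^\infty t^{-2}\ln|\cos t|\dd t=-\pi/2$. All factors of $P_n$ have modulus
at most one. So there is a constant $A_0\ge1$, independent of $n$, such that
\begin{equation}\label{Pn}
|P_n(s)|\le e^{A_0-\gamma_1|s|}\qquad\mbox{for }|s|\le n/A_0 .
\end{equation}

Put $A=A_0/(\gamma_1-\gamma)\ge A_0$, and assume that $n\ge2A^2$. Let $s_0$
maximize $e^{-\gamma s}|P_n(s)|$ over $|s|\le n/A_0$. The maximum is at least
one, so (\ref{Pn}) implies that $|s_0|\le A$, and then $|P_n(s_0)|\ge e^{-2A}$.
Define
\[
\Pi(s)=e^{-\gamma s}\,\frac{P_n(s_0+s)}{P_n(s_0)} .
\]
By the choice of $s_0$ and by (\ref{Pn}), respectively, $|\Pi(s)|\le1$ and
$|\Pi(s)|\le e^{5A-2\gamma s}$ for $|s|\le n/(2A)$. With $n$ fixed, our window is
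\[
H_0(y)=\left[\Pi\left(\frac{\lambda y}{4\gamma N}\right)\right]^N,\qquad
N=\left\lceil\frac{A\lambda^2}{n}\right\rceil .
\]
It satisfies
\begin{equation}\label{H0}
|H_0(y)|\le\min\left\{1,\ e^{5AN-\lambda y/2}\right\}\qquad
\mbox{for }|y|\le\lambda .
\end{equation}
The smooth function $\Pi$ has a local maximum $\Pi(0)=1$. Therefore,
$H_0(y)\to e^{-cy^2}$ uniformly on bounded sets, for some constant $c\ge0$.

Given $\epsilon>0$, choose a fixed real trigonometric polynomial $Q$, with
arbitrary real frequencies, such that
\begin{equation}\label{Q}
\bE\left[\varphi(Z)e^{-cZ^2}Q(Z)-1\right]^2\le\epsilon .
\end{equation}
This is possible by the uniqueness of the Fourier transform: a function in
$L^2(\varphi)$ that is orthogonal to $\varphi(y)e^{-cy^2+i\omega y}$ for all
$\omega$ must vanish. The product $H=H_0Q$ is a finite sum,
\begin{equation}\label{H}
H(y)=\sum_\omega c_\omega e^{(-\lambda/4+i\omega)y},\qquad
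\sum_\omega|c_\omega|=O(e^{2AN}),\qquad
|\omega|\le\frac{\lambda(1+\ln n)}{4\gamma}+O(1),
\end{equation}
with $c_{-\omega}=\overline{c_\omega}$.

\subsubsection*{The Test Function}

Let $R>C$, and let $p$ and $q$ be fixed positive integers. As references, we take
$p$ individual slots, whose average output is denoted by $V$, and $q$ further
disjoint groups $\mathcal G_1,\ldots,\mathcal G_q$ of $\lfloor K/\lambda\rfloor$
slots each. Define
\[
U(z)=\prod_{j=1}^q\left[\frac1{|\mathcal G_j|}\sum_{l\in\mathcal G_j}
\exp\left\{-\frac{zx_l}{q}-\frac{z^2}{2q^2}\right\}\right],\qquad
\hat H(y)=\sum_\omega c_\omega e^{(-\lambda/4+i\omega)y}\,U(z_\omega),
\]
where $z_\omega=3\lambda/4+i\omega$. Note that $\hat H$ is real. We use
(\ref{kern}) with the kernel
\[
\sigma(x,x')=\frac\lambda2\,\one\left\{|x-x'|\le\frac1\lambda\right\}
\one\left\{|y-V|\le\sqrt\lambda\right\}\hat H(y),\qquad
y=\frac{x+x'}{2}-\lambda .
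\]

Let us verify the order first. When all sums are expanded, each term of $\psi$
involves the slots $\nu$ and $j$, the $p$ individual references, and one slot
from each group. Suppose that a constant $t$ is added to all of their outputs.
The indicators do not change. The factor $\ell(x_j)e^{(-\lambda/4+i\omega)y}$ is
multiplied by $e^{z_\omega t}$, and the factor from $U(z_\omega)$ is multiplied
by $e^{-z_\omega t}$. Each term therefore depends on these outputs only through
their differences, that is, through likelihood ratios. Taking real parts term by
term, we see that $\psi$ has order $p+q+2$.

Next, we check (\ref{crit}). Put $\beta=q^{-2}[1+(\ln n)/(4\gamma)]^2$, and assume
that
\begin{equation}\label{cond}
\beta+\frac{4A^2}{n}+\frac1{8p}<\frac12 .
\end{equation}
Since $\gamma>1$, (\ref{H}) gives $|z_\omega|^2/q^2\le\beta\lambda^2$ for large
$T$. Since $R>C$, we also have $\lfloor K/\lambda\rfloor\ge e^{\lambda^2/2}$ for
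large $T$. The factors of $U$ are independent and have mean one, so
\[
\bE^*|U(z_\omega)-1|^2
=\left(1+\frac{e^{|z_\omega|^2/q^2}-1}{\lfloor K/\lambda\rfloor}\right)^q-1
=O\left(e^{(\beta-1/2)\lambda^2}\right).
\]
Write $\sigma=\sigma_1+\sigma_2$, where $\sigma_1$ is obtained from $\sigma$ by
replacing $\hat H(y)$ with $H(y)\one\{|y|\le\lambda\}$. By (\ref{H}) and
Minkowski's inequality,
\[
\bE^*\{\sigma_2^2\,|\,x,x',V\}\le O(\lambda^2e^{4AN})\,e^{-\lambda y/2}
\left[e^{(\beta-1/2)\lambda^2}\one\{|y-V|\le\sqrt\lambda\}
+\one\{|y|>\lambda\}\right].
\]
Under $\bE^*$, the variables $y$ and $V$ are centered Gaussian with variances
$1/2$ and $1/p$. Consequently,
\[
\bE^*\left[e^{\lambda|y|/2}\one\{|y-V|\le\sqrt\lambda\}\right]
\le2e^{\lambda^2/(8p)+\lambda^{3/2}/2},\qquad
\bE^*\left[e^{\lambda|y|/2}\one\{|y|>\lambda\}\right]=O(e^{-\lambda^2/2}).
\]
As $(1+e^{\lambda y})e^{-\lambda y/2}\le2e^{\lambda|y|/2}$, condition
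(\ref{cond}) implies that
\begin{equation}\label{s2}
\bE^*\{(1+e^{\lambda y})\,\sigma_2^2\}\to0 .
\end{equation}

When $|x-x'|\le1/\lambda$, we have $\ell(x')\le2e^{\lambda^2/2+\lambda y}$. By
(\ref{H0}), $e^{\lambda y}\sigma_1^2=O(\lambda^2e^{10AN})$. Combining these facts
with (\ref{s2}), we get
\[
\bE^*\{\ell(x')\sigma^2\}
=O(\lambda^2)\exp\left\{\left(1+\frac{20A^2}{n}\right)CT\right\},
\]
which is $o(K)$ if $R>C(1+20A^2/n)$.

By (\ref{s2}), the contribution of $\sigma_2$ to $\bar\sigma$ vanishes in mean
square. For $x=\lambda+Z$, the contribution of $\sigma_1$ is the average, over
$|t|\le1/\lambda$, of
\[
\varphi(Z-t)\,H(Z-\tfrac t2)\,
\one\{|Z-\tfrac t2|\le\lambda,\ |Z-\tfrac t2-V|\le\sqrt\lambda\}.
\]
This average is bounded, by (\ref{H0}), and it converges to
$\varphi(Z)e^{-cZ^2}Q(Z)$ for every value of $(Z,V)$. From (\ref{Q}) and
(\ref{crit}), we obtain $\liminf B(\psi)\ge1-\epsilon$. Since $\epsilon$ is
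arbitrary, $B_{p+q+2}\to1$ whenever (\ref{cond}) holds and $R>C(1+20A^2/n)$.

It remains to select the parameters. Given $0<\kappa<\pi\sqrt2$, choose $\kappa'$
and $\gamma\in(1,\pi/2)$ with $\kappa<\kappa'<2\sqrt2\,\gamma$, and any
$\gamma_1\in(\gamma,\pi/2)$. This fixes $A$. Set
\[
p=\lceil\sqrt k\,\rceil,\qquad q=k-p-2,\qquad n=\lceil e^{\kappa'k}\rceil .
\]
As $k\to\infty$, the left--hand side of (\ref{cond}) tends to
$[\kappa'/(4\gamma)]^2<\frac12$. For large $k$, we also have $n\ge2A^2$ and
$20A^2/n<e^{-\kappa k}$. This proves our last result.

\begin{theorem}\label{t3}
In the model of Section \ref{bg}, for every $0<\kappa<\pi\sqrt2$ there is a $k_0$
such that, for every fixed $k\ge k_0$,
\[
\lim_{T\to\infty}B_k=1\qquad\mbox{whenever}\quad
R\ge C\left(1+e^{-\kappa k}\right).
\]
Moreover, $B_2\to1$ whenever $R>2C$.
\end{theorem}

Theorems \ref{t2} and \ref{t3} together establish (\ref{main}).

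\subsubsection*{Discussion}

In the phase diagram of \cite{Merhav10}, the ordered phase ends when the highest
noise peak, of height about $b$, overtakes the signal peak, of height about
$\lambda$. Slightly beyond this point, a useful test function has to respond
fully at the height $\lambda$ and be strongly attenuated just above $b$. The
order limits its bandwidth, as a function of the height, to about $kb/\sqrt2$.
The attenuation in (\ref{corner}) can then set in only over a relative distance
of about $e^{-\pi\sqrt2\,k}$.

The example that follows (\ref{crit}) suggests a simple remedy. Its terms involve
only two delays, but they also use the likelihood ratio against the hypothesis
that no pulse is present, and this suffices to find the exact threshold. In the
joint amplitude and delay model of \cite{Merhav10}, this amounts to a test point
at amplitude zero, which lies outside the range of the parameters.

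Theorem \ref{t2} covers weights and test points that depend on the parameter. It
does not cover weights that depend on the entire observation, as allowed in
\cite{CRE16} and used in \cite{BFOC19}. Its proof also relies on the non--zero
area of the pulse, and we make no claim for band--pass pulses.

\section{Summary and Conclusion}\label{conc}

For the uniformly distributed delay of a rectangular pulse, we determined how far
the comparison in \cite{Merhav10} between the WWB and the threshold effect can be
improved. With any number of test points, the WWB decays exponentially at all
positive rates, and its best exponent tends to $C/4$ as $R\to\infty$. General
likelihood--ratio bounds of a fixed order $k$ do exhibit a breakdown, but always
at a rate strictly above $C$. The relative gap is
$\exp\{-(\pi\sqrt2+o(1))k\}$.

We have not determined $R_k$ exactly for any particular $k$. The value of $R_2$,
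which lies between $1.52\,C$ and $2C$, would be the most useful one to know.

\end{document}
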